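\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\enc}[1]{\llbracket#1\rrbracket}

\title{Support is Search in Sandqvist's Schematic Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

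\begin{document}

\begin{abstract}
Gheorghiu has shown that, in base-extension semantics for intuitionistic
propositional logic, support in a fixed base coincides with proof-search,
provided that bases and their extensions are taken to be finite hereditary
Harrop programs with a quantifier over atoms. Such programs need not be sets of
atomic rules, and his proof depends on this. We prove the correspondence for
Sandqvist's original semantics, in which the extensions are arbitrary sets of
atomic rules of level at most two. It holds at every base generated by rule
schemas of level at most two, and for consequence from any set of hypotheses, so
long as the schemas and formulae leave infinitely many atoms unmentioned. Under
the same conditions, support reduces to intuitionistic derivability from an
explicit set of formulae. For finitely many such schemas, the search may be cut
off after quadratically many backchaining steps on each branch, and support is
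PSPACE-complete. The bound on the level is sharp: over atomic systems of any
higher level, the correspondence fails at a base generated by one schema of
level three.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Proof-theoretic semantics explains the logical constants by way of inference. In
the \emph{base-extension semantics} that Sandqvist~\cite{Sandqvist2015} gave for
intuitionistic propositional logic, the explanation starts from a \emph{base}, a
set of rules for atomic sentences, and proceeds by clauses that say when a base
\emph{supports} a compound formula. An implication, for instance, is supported
when every extension of the base that supports its antecedent supports its
consequent. What a base supports therefore depends on two things: the rules it
contains, and what is allowed to count as an extension of it.

Gheorghiu~\cite{SiS,Operational} has proved that support in a fixed base is a
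form of proof-search. He assigns to each formula $\varphi$ a goal
$\enc{\varphi}$ of a logic programming language, and shows that
\[
\Vdash_{\cB}\varphi \qquad\text{iff}\qquad \cB\vdash_O\enc{\varphi},
\]
where $\vdash_O$ is goal-directed search in the sense of Miller et
al.~\cite{Miller1991}. The theorem is, however, about a modified semantics.
Sandqvist's bases are arbitrary sets of rules of level at most two, that is,
rules that discharge nothing but atoms. Gheorghiu's are finite programs in which
a quantifier over atoms may be nested at will.

The modification is essential to his proof. To obtain an extension that supports
$\varphi$, he adds $\enc{\varphi}$ itself to the base. Already for
$\lnot p\to r$ this means adding
\[
(p\supset\forall X\,X)\supset r,
\]
whose premiss demands a derivation of every atom. It is neither an atomic rule
nor a schema of atomic rules. Gheorghiu notes that his class of bases differs
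from Sandqvist's, and that the valid formulae are the same. Is support in a
\emph{fixed} base the same?

There is reason for doubt. Consider the third-level rules that allow one, for
any atom $X$, to conclude $r$ from a derivation of $r$ while discharging the
rule `from $p$ infer $X$'. Suppose that some set of atomic rules extends these
and supports $\lnot p\to r$. Adding every rule `from $p$ infer $X$' makes $r$
derivable. The derivation uses finitely many of the added rules, and they can be
discharged one after another. So $(\lnot p\to r)\to r$ is supported. Yet the
corresponding search fails (Theorem~\ref{thm:level}). When extensions are sets
of rules, support need not be search.

Nor does the usual technique settle the matter at level two. Sandqvist's
completeness proof gives each subformula a new atom as its name, and Gheorghiu
and Pym~\cite{NAF} use such names to characterise support in a base in which the
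names do not occur. Fresh atoms likewise serve to reduce higher-level rules to
level two~\cite{SPS}. But a base that contains all instances of a schema has a
rule about every atom, the names included. The rules `from $X$ infer $e$' derive
nothing, and so do not support $(p\to p)\to e$; once $p\to p$ has a derivable
name, they derive $e$ (compare \cite[Remark~4.5]{SiS}). Bases of this kind
cannot be set aside, since schemas are the means by which Sandqvist's bases
express the elimination of $\lor$ and $\bot$.

We prove that at Sandqvist's level the correspondence nevertheless holds. Let
$P$ be any set of rule schemas of level at most two, and $\cB_P$ the set of
their instances. Let $\Gamma$ be any set of formulae, and suppose that
infinitely many atoms occur in none of $P$, $\Gamma$, and $\varphi$. Then, in
Sandqvist's own semantics,
\[
\Gamma\Vdash_{\cB_P}\varphi
\quad\text{iff}\quad
P,\enc{\Gamma}\vdash_O\enc{\varphi}
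\quad\text{iff}\quad
P^K,\Gamma,\varphi\to g\vdash g
\]
(Theorem~\ref{thm:main}). Here $\vdash$ is intuitionistic derivability, $g$ is a
new atom, and $P^K$ is an explicit set of propositional formulae, which we call
the \emph{export} of $P$. For finite $P$ and $\Gamma$, the equivalences hold
over every class of bases that contains $\cB_P$ and is closed under the addition
of finitely many schemas of level at most two.

The proof has two main ideas. The first is that a second-level schema whose
conclusion is a variable may be instantiated, at that variable, by any formula,
and that among these instances there is a strongest. The second is a way of
naming formulae that the schemas cannot exploit. A formula is named by many
atoms jointly, and the names are so arranged that any one use of a schema on
them can be imitated without them.

The theorem has three consequences. First, at a base given by finitely many
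second-level schemas, Gheorghiu's support relation is Sandqvist's. Second, at
such a base support is decidable. We show that the search needs only
quadratically many backchaining steps on each branch, so that a relation defined
by quantifying over uncountably many extensions is PSPACE-complete
(Theorem~\ref{thm:bound}). No bound on the search is given in~\cite{SiS}. Third,
among the semantics obtained by fixing the level of atomic rules, Sandqvist's is
the only one in which this search captures support at every base given by
finitely many schemas (Theorem~\ref{thm:level}).

Our theorem does not contain Gheorghiu's for programs with nested quantifiers or
with schemas of higher level. The former are not atomic systems, and for the
latter the example above shows that the correspondence does not survive the
passage to atomic systems. Higher-level rules \emph{without} variables can be
admitted (Corollary~\ref{cor:ground}).

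\subsection*{Organisation}
Section~\ref{sec:systems} fixes the notions of rule, schema, and search.
Section~\ref{sec:bes} defines support over a class of bases and proves the easy
direction of the correspondence. Section~\ref{sec:main} defines the export and
proves the main theorem. Section~\ref{sec:bounds} bounds the search and shows
that level two is necessary. Section~\ref{sec:discussion} discusses the scope of
the results.

\section{Schematic Systems and Clausal Programs}
\label{sec:systems}

Since the difference between atomic systems and programs is our subject, we keep
the two notions apart. Fix a countably infinite set $\At$ of atoms
$a,b,c,\dots$, and a disjoint set of variables $X,Y,\dots$.

\subsection*{Rules and schemas}

\begin{definition}[Atomic system]
A \emph{rule} is an expression
\[
(\Sigma_1\Rightarrow a_1),\dots,(\Sigma_k\Rightarrow a_k)\,/\,b \qquad (k\ge 0),
\]
where the $a_i$ and $b$ are atoms and the $\Sigma_i$ are finite sets of rules.
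Its \emph{premisses} are the $\Sigma_i\Rightarrow a_i$ and its \emph{conclusion}
is $b$. We write $a$ for the premiss $\emptyset\Rightarrow a$, and identify a
rule that has no premisses with its conclusion. The \emph{level} of the rule is
$0$ if $k=0$; it is $1$ if $k>0$ and every $\Sigma_i$ is empty; otherwise it is
two more than the greatest level of a member of some $\Sigma_i$.

An \emph{atomic system} is any set of rules. Derivability is defined
inductively: if $\cC$ contains the displayed rule and
$\vdash_{\cC\cup\Sigma_i}a_i$ for each $i$, then $\vdash_{\cC}b$.
\end{definition}

We say \emph{second-level} for `of level at most two'. The premisses of a
second-level rule have the form $Q\Rightarrow a$, with $Q$ a finite set of
atoms. We write $Q\vdash_{\cC}a$ for $\vdash_{\cC\cup Q}a$, and then say that
$Q\Rightarrow a$ is derivable in $\cC$. Three standard facts follow by induction
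on derivations. Derivability is monotone in the system; a derivation uses only
finitely many rules; and if $Q\vdash_{\cC}a$ and $\cC$ derives every member of
$Q$, then $\vdash_{\cC}a$.

\begin{definition}[Schematic program]
A \emph{schema} is a rule in which variables may stand in place of atoms. Its
\emph{instances} result from replacing the variables by atoms, not necessarily
distinct. A \emph{schematic program} is a set $P$ of schemas, finite or
infinite, and $\cB_P$ is the atomic system consisting of their instances.
\end{definition}

An atom \emph{occurs in} $P$ if it is written in one of the schemas. Thus a
finite $P$ mentions only finitely many atoms, although $\cB_P$ may mention all.

\subsection*{Schemas as clauses}

We use the language of~\cite{SiS} without its disjunctive goals, which will not
arise. The \emph{clausal formulae}, there called neutral, are given by
\[
F ::= a \mid X \mid F\cap F \mid F\supset F \mid \forall X\,F .
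\]
A \emph{program} is a set of closed clausal formulae, and a \emph{goal} is a
closed clausal formula. The rule displayed above is read, recursively, as the
clause $\bigcap_i(\bigcap\Sigma_i\supset a_i)\supset b$, empty antecedents being
omitted. A schema is read as the universal closure of such a clause.

\begin{definition}[Search~\cite{SiS}]
The \emph{elaboration} $[P]$ of a program $P$ is its closure under the following
passages, where $i\in\{1,2\}$ and $a$ is any atom:
\begin{gather*}
F_1\cap F_2\mapsto F_i,\qquad
\forall X\,F\mapsto F[a/X],\qquad
G\supset(G'\supset F)\mapsto (G\cap G')\supset F,\\
G\supset(F_1\cap F_2)\mapsto G\supset F_i,\qquad
G\supset\forall X\,F\mapsto G\supset F[a/X].
\end{gather*}
The members of $[P]$ of the forms $a$ and $G\supset a$ are the \emph{resolved
clauses} of $P$. For finite $P$, the relation $P\vdash_O G$ is generated by the
rules of Figure~\ref{fig:search}. For infinite $P$, it means that
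$P_0\vdash_O G$ for some finite $P_0\subseteq P$.
\end{definition}

\begin{figure}[t]
\hrule\vspace{2mm}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\textsc{Fact} & $P\vdash_O a$ & if $a\in[P]$\\
\textsc{Backchain} & $P\vdash_O a$ & if $G\supset a\in[P]$ and $P\vdash_O G$\\
\textsc{And} & $P\vdash_O G_1\cap G_2$ & if $P\vdash_O G_1$ and $P\vdash_O G_2$\\
\textsc{Augment} & $P\vdash_O F\supset G$ & if $P,F\vdash_O G$\\
\textsc{Generic} & $P\vdash_O\forall X\,G$ & if $P\vdash_O G[a/X]$, with $a$ in neither $P$ nor $G$
\end{tabular}
\vspace{2mm}\hrule
\caption{The search relation.}
\label{fig:search}
\end{figure}

We take the structural properties of search from
\cite[Lemmas 2.12--2.14, 4.6, and 4.8]{SiS}.

\begin{proposition}[Gheorghiu]
\label{prop:structural}
Let $P$ and $P'$ be finite programs.
\begin{enumerate}
\item[(i)] If $P\vdash_O G$, then $P\sigma\vdash_O G\sigma$ for every map
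$\sigma\colon\At\to\At$.
\item[(ii)] If $P\vdash_O G$ and the resolved clauses of $P$ are among those of
$P'$, then $P'\vdash_O G$.
\item[(iii)] If $P\vdash_O F\supset G$, then $P,F\vdash_O G$.
\item[(iv)] If $F\in[P]$, then $P\vdash_O F$.
\item[(v)] If $P\vdash_O F$ and $P',F\vdash_O G$, then $P,P'\vdash_O G$.
\end{enumerate}
In \textup{(i)} and \textup{(ii)} the height of the derivation does not increase.
\end{proposition}

\subsection*{Two soundness lemmas}

We shall need one means of showing that a search fails, and one of showing that
an atom is underivable. A \emph{structure} is a partially ordered set with a
monotone assignment of sets of atoms to its points. Put $w\models a$ if $a$ is
assigned to $w$; put $w\models F\cap G$ if $w\models F$ and $w\models G$; put
$w\models F\supset G$ if every $u\ge w$ that satisfies $F$ satisfies $G$; and
put $w\models\forall X\,F$ if $w\models F[a/X]$ for every atom $a$. Satisfaction
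is preserved upwards.

\begin{lemma}[Soundness of search]
\label{lem:sound}
If $P\vdash_O G$, then every point of a structure that satisfies all members of
$P$ satisfies $G$.
\end{lemma}

\begin{proof}
We may take $P$ finite, and argue by induction on height. The passages defining
$[P]$ preserve satisfaction, which deals with \textsc{Fact} and
\textsc{Backchain}. The case \textsc{And} is immediate, and \textsc{Augment}
follows from upward preservation. For \textsc{Generic},
Proposition~\ref{prop:structural}(i) turns the derivation of the premiss into
one of $P\vdash_O G[b/X]$, of no greater height, for every atom $b$.
\end{proof}

Now let $\TT$ be a family of sets of atoms. Say that $T\in\TT$ \emph{rejects}
the premiss $Q\Rightarrow a$ if some $T'\in\TT$ includes $T\cup Q$ and omits
$a$. Say that $\TT$ \emph{respects} a second-level rule if every $T\in\TT$ that
omits its conclusion rejects one of its premisses.

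\begin{lemma}[Rejection]
\label{lem:reject}
If $\TT$ respects every rule of a second-level system $\cC$, then every atom
derivable in $\cC$ belongs to every member of $\TT$.
\end{lemma}

\begin{proof}
We show by induction on the derivation that $R\vdash_{\cC}b$ and
$R\subseteq T\in\TT$ imply $b\in T$. This is clear if $b\in R$. Otherwise the
last rule belongs to $\cC$. If $b\notin T$, there are a premiss $Q\Rightarrow a$
of that rule and a set $T'\in\TT$ with $R\cup Q\subseteq T'$ and $a\notin T'$.
This contradicts the induction hypothesis for $R\cup Q\vdash_{\cC}a$.
\end{proof}

\section{Base-extension Semantics}
\label{sec:bes}

\emph{Formulae} are built from atoms and $\bot$ by $\land$, $\lor$, and $\to$,
and $\vdash$ denotes intuitionistic derivability. We write $\lnot\varphi$ for
$\varphi\to\bot$. The empty disjunction is $\bot$ and the empty conjunction is
$\lnot\bot$. A rule may be read as a formula, by writing $\land$ and $\to$ for
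$\cap$ and $\supset$ in its clause.

\begin{definition}[Support~\cite{Sandqvist2015}]
Let $\fB$ be a class of atomic systems, whose members are called \emph{bases}.
\emph{Support over $\fB$} is defined by the clauses of
Figure~\ref{fig:support}, in which $\cB$ and $\cC$ range over $\fB$ and $\Gamma$
is any set of formulae.
\end{definition}

\begin{figure}[t]
\hrule\vspace{2mm}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcl}
$\Vdash_{\cB}a$ & iff & $\vdash_{\cB}a$\\
$\Vdash_{\cB}\bot$ & iff & $\vdash_{\cB}a$ for all atoms $a$\\
$\Vdash_{\cB}\alpha\land\beta$ & iff & $\Vdash_{\cB}\alpha$ and $\Vdash_{\cB}\beta$\\
$\Vdash_{\cB}\alpha\to\beta$ & iff & $\alpha\Vdash_{\cB}\beta$\\
$\Vdash_{\cB}\alpha\lor\beta$ & iff & for all $\cC\supseteq\cB$ and atoms $a$,\\
 & & \quad $\alpha\Vdash_{\cC}a$ and $\beta\Vdash_{\cC}a$ imply $\vdash_{\cC}a$\\
$\Gamma\Vdash_{\cB}\varphi$ & iff & every $\cC\supseteq\cB$ that supports all of $\Gamma$ supports $\varphi$
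\end{tabular}
\vspace{2mm}\hrule
\caption{Support over a class of bases.}
\label{fig:support}
\end{figure}

Support is preserved under extension of the base, so that
$\emptyset\Vdash_{\cB}\varphi$ is equivalent to $\Vdash_{\cB}\varphi$.

\begin{definition}[Classes of bases]
A class $\fB$ is \emph{closed} if $\cC\cup\cN\in\fB$ whenever $\cC\in\fB$ and
$\cN$ is a set of second-level rules. It is \emph{finitely closed} if
$\cC\cup\cB_N\in\fB$ whenever $\cC\in\fB$ and $N$ is a finite set of
second-level schemas. For $0\le n\le\omega$, let $\fA_n$ be the class of all
sets of rules of level at most $n$, and $\fF_n$ the class of systems $\cB_P$
with $P$ a finite set of schemas of level at most $n$.
\end{definition}

Sandqvist's class is $\fA_2$. Every closed class is finitely closed. For
$n\ge2$, the class $\fA_n$ is closed and $\fF_n$ is finitely closed.

The encoding of~\cite{SiS}, a variant of the Russell--Prawitz translation, is
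\begin{gather*}
\enc{a}=a,\qquad \enc{\bot}=\forall X\,X,\\
\enc{\alpha\land\beta}=\enc{\alpha}\cap\enc{\beta},\qquad
\enc{\alpha\to\beta}=\enc{\alpha}\supset\enc{\beta},\\
\enc{\alpha\lor\beta}=\forall X\bigl(((\enc{\alpha}\supset X)\cap(\enc{\beta}\supset X))\supset X\bigr).
\end{gather*}

\begin{theorem}[{Gheorghiu \cite[Theorem 4.2 and Corollary 4.9]{SiS}}]
\label{thm:gheorghiu}
\leavevmode
\begin{enumerate}
\item[(i)] Let the clauses of Figure~\ref{fig:support} be read with all finite
programs of the language of~\cite{SiS} as bases, and with $\vdash_O$ as atomic
derivability. Then $P$ supports $\varphi$ iff $P\vdash_O\enc{\varphi}$.
\item[(ii)] A formula $\varphi$ is intuitionistically provable iff
$\emptyset\vdash_O\enc{\varphi}$.
\end{enumerate}
\end{theorem}

Our proofs use only part~(ii). One direction of the correspondence we seek
follows at once, as does the elimination form of support
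\cite[Lemma~3.6]{SiS}, which we need over an arbitrary class.

\begin{lemma}
\label{lem:easy}
Regard a class $\fB$ as a structure, ordered by inclusion, in which each base is
assigned the atoms it derives. Let $\cC\in\fB$.
\begin{enumerate}
\item[(i)] $\cC\models\enc{\theta}$ iff $\Vdash_{\cC}\theta$.
\item[(ii)] If $\theta\Vdash_{\cD}a$ implies $\vdash_{\cD}a$ for all bases
$\cD\supseteq\cC$ and atoms $a$, then $\Vdash_{\cC}\theta$.
\item[(iii)] Let $\fB$ be finitely closed, and $P$ a second-level schematic
program with $\cB_P\in\fB$. If $P,\enc{\Gamma}\vdash_O\enc{\varphi}$, then
$\Gamma\Vdash_{\cB_P}\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is an induction on $\theta$: the satisfaction condition of each
encoding is the corresponding clause of Figure~\ref{fig:support}.

(ii) The hypothesis says that $\Vdash_{\cC}\theta\lor\theta$. Every base
supports $(\theta\lor\theta)\to\theta$, by Theorem~\ref{thm:gheorghiu}(ii),
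Lemma~\ref{lem:sound}, and (i).

(iii) Suppose that a base $\cD\supseteq\cB_P$ satisfies the premisses
$\bigcap Q_i\supset a_i$ of a rule of $\cB_P$. Each $\cD\cup Q_i$ is a base, so
$Q_i\vdash_{\cD}a_i$, and $\cD$ derives the conclusion. Hence every extension of
$\cB_P$ satisfies $P$. Now apply Lemma~\ref{lem:sound} and (i).
\end{proof}

\section{The Export and the Main Theorem}
\label{sec:main}

For the converse of Lemma~\ref{lem:easy}(iii), we must turn a failed search into
a set of atomic rules. We do so by way of an ordinary Kripke model, and the
first step is to replace the schemas by propositional formulae.

\begin{definition}[Export]
Let $P$ be a second-level schematic program, $K$ a set of atoms containing those
that occur in $P$, and $\star$ a new symbol. A \emph{specialisation} is the
result $\rho$ of replacing the variables of a schema of $P$ by members of
$K\cup\{\star\}$. We write $\rho[\theta]$ for $\rho$ read as a formula, with
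$\theta$ in place of $\star$, and put
\[
\lambda_\rho=\bigvee\Bigl\{\,\textstyle\bigwedge Q \;:\;
Q\Rightarrow\star\text{ is a premiss of $\rho$ and }\star\notin Q\,\Bigr\}.
\]
The \emph{export} $P^K$ consists of the specialisations in which $\star$ does
not occur, read as formulae, together with the formulae $\rho[\lambda_\rho]$ for
the specialisations $\rho$ whose conclusion is $\star$.
\end{definition}

If $P$ and $K$ are finite, so is $P^K$.

\begin{theorem}[Support is search in schematic bases]
\label{thm:main}
Let $P$ be a second-level schematic program, $\Gamma$ a set of formulae,
$\varphi$ a formula, and $\fB$ a class of bases containing $\cB_P$. Suppose that
either
\begin{enumerate}
\item[(a)] $\fB$ is closed, and infinitely many atoms occur in none of $P$,
$\Gamma$, $\varphi$; or
\item[(b)] $\fB$ is finitely closed, and $P$ and $\Gamma$ are finite.
\end{enumerate}
Let $g$ be an atom that occurs in none of $P$, $\Gamma$, $\varphi$, and let $K$
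consist of $g$ and the atoms that do occur in them. The following are
equivalent:
\begin{enumerate}
\item[(1)] $\Gamma\Vdash_{\cB_P}\varphi$ over $\fB$;
\item[(2)] $P,\enc{\Gamma}\vdash_O\enc{\varphi}$;
\item[(3)] $P^K,\Gamma,\varphi\to g\vdash g$.
\end{enumerate}
\end{theorem}

\begin{example}
\label{ex:export}
Sandqvist's schema $(p\Rightarrow X),(q\Rightarrow X)\,/\,X$ has one
specialisation $\rho$ with conclusion $\star$. Here $\lambda_\rho=p\lor q$, and
the export is equivalent to $p\lor q$.

The atom $g$ cannot be dispensed with. The export of the schema $X\,/\,e$
consists of the formulae $a\to e$ for $a\in K$. Let $\varphi$ be
$(p\to q)\lor((p\to q)\to e)$. From $\varphi\to g$ and $g\to e$ one obtains
$(p\to q)\to e$, and so $g$. Thus (3) holds. But $P^K\nvdash\varphi$: take a
root with two incomparable successors, and let the only true atoms be $p$ and
$e$ at one of the successors.
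\end{example}

Until the theorem is proved, we fix $P$, $\Gamma$, $\varphi$, $\fB$, $g$, and
$K$ as in its statement. In either case $\At\setminus K$ is infinite.

\subsection*{Strongest instances}

Write $\Delta\rhd\theta$ for $P,\enc{\Delta}\vdash_O\enc{\theta}$. By
Proposition~\ref{prop:structural} and \textsc{Augment}, this relation is
reflexive, monotone, and transitive, and $\Delta,\alpha\rhd\beta$ is equivalent
to $\Delta\rhd\alpha\to\beta$. By Theorem~\ref{thm:gheorghiu}(ii) it includes
$\vdash$. By Proposition~\ref{prop:structural}(iv), every rule of $\cB_P$, read
as a formula, is a theorem of $\rhd$. We may therefore reason intuitionistically
under $\rhd$, with those rules as axioms.

\begin{lemma}[Fresh conclusion]
\label{lem:fresh}
If $\Delta,\theta\to a\rhd a$, and $a$ occurs in none of $P$, $\Delta$,
$\theta$, then $\Delta\rhd\theta$.
\end{lemma}

\begin{proof}
We have $\Delta\rhd((\theta\to a)\land(\theta\to a))\to a$. \textsc{Generic}
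gives $\Delta\rhd\theta\lor\theta$, and $\theta\lor\theta\vdash\theta$.
\end{proof}

\begin{lemma}[Overflow]
\label{lem:overflow}
Let $\rho$ be a specialisation with conclusion $\star$. Then
\begin{enumerate}
\item[(i)] $\rho[\lambda_\rho]\vdash\rho[\theta]$ for every formula $\theta$;
\item[(ii)] $\emptyset\rhd\rho[\lambda_\rho]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\lambda$ for $\lambda_\rho$. A premiss of $\rho$ in which $\star$ does
not occur is unaffected by substitution, and one in which $\star$ occurs on both
sides is provable under every substitution. The remaining premisses are the
\emph{lower} ones, $Q\Rightarrow\star$ with $Q\subseteq K$, and the \emph{upper}
ones,
\[
R_j\cup\{\star\}\Rightarrow c_j
\qquad(1\le j\le k,\quad R_j\cup\{c_j\}\subseteq K).
\]
The lower premisses of $\rho[\theta]$ are jointly equivalent to
$\lambda\to\theta$.

(i) Assume the premisses of $\rho[\theta]$. Then $\lambda\to\theta$, so the
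upper premisses of $\rho[\theta]$ yield those of $\rho[\lambda]$. The lower
premisses of $\rho[\lambda]$ are provable. Hence $\rho[\lambda]$ gives
$\lambda$, and so $\theta$.

(ii) Let $\Delta$ be the set of premisses of $\rho[\lambda]$. For
$J\subseteq\{1,\dots,k\}$, put $C_J=\{c_i:i\in J\}$. We claim that
\[
\Delta,C_J,R_j\rhd c_j\qquad\text{for all $J$ and $j$,}
\]
and argue by downward induction on the size of $J$. The claim is trivial if
$j\in J$. Suppose $j\notin J$. Since $\rho[c_j]$ is a rule of $\cB_P$, it
suffices to obtain its premisses from $\Delta,C_J,R_j$. Those that come from
premisses without $\star$ belong to $\Delta$. The lower ones hold because $R_j$
and the $j$th upper premiss in $\Delta$ give $\lambda\to c_j$. The upper ones
hold by the induction hypothesis for $J\cup\{j\}$. This proves the claim.

Now take an atom $a\notin K$. By the claim for $J=\emptyset$, the upper
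premisses of $\rho[a]$ follow from $\Delta$. The lower ones follow from
$\lambda\to a$. Hence $\Delta,\lambda\to a\rhd a$, and Lemma~\ref{lem:fresh}
gives $\Delta\rhd\lambda$.
\end{proof}

\subsection*{Critical worlds}

In an intuitionistic Kripke model, call a world \emph{$\theta$-critical} if
$\theta$ is false there and true at every strictly greater world. For a model
over the atoms $K$, write $V(w)$ for the set of atoms true at $w$.

\begin{lemma}[Countermodel]
\label{lem:model}
If \textup{(3)} fails, there is a partially ordered Kripke model $W$ over $K$,
with least world $w_0$, such that:
\begin{enumerate}
\item[(M1)] $P^K$, $\Gamma$, and $\varphi\to g$ are true at every world;
\item[(M2)] $w_0$ is $g$-critical;
\item[(M3)] if a formula $\theta$ over $K$ is false at $w$, then some $v\ge w$
is $\theta$-critical.
\end{enumerate}
If $P$ and $\Gamma$ are finite, $W$ may be taken finite.
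\end{lemma}

\begin{proof}
In the canonical model of consistent prime theories over $K$, some world makes
the formulae in (M1) true and $g$ false. If $P$ and $\Gamma$ are finite, some
finite model has such a world. Both facts are standard~\cite{CZ}. Condition (M3)
is evident in a finite model. In the canonical model it follows from Zorn's
lemma, since the union of a chain of prime theories omitting $\theta$ is another
such theory. Choose a $g$-critical world $w_0$ above the given one, and keep
only the worlds above $w_0$.
\end{proof}

For the next three lemmas and the two propositions that follow them, fix such a
model. For $u\ge w$ put
\[
V_w(u)=\begin{cases}V(u)&\text{if }u=w,\\ V(u)\cup\{\star\}&\text{if }u>w.\end{cases}
\]
Thus $\star$ is interpreted, from the standpoint of $w$, as saying that $w$ has
been left behind. If $u>w$, both $g$ and $\star$ belong to $V_w(u)$.

\begin{lemma}[Local validity]
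\label{lem:local}
Let $\rho$ be any specialisation whose conclusion is not in $V_w(w)$. There are
a premiss $Q\Rightarrow a$ of $\rho$ and a world $u\ge w$ with
$Q\subseteq V_w(u)$ and $a\notin V_w(u)$.
\end{lemma}

\begin{proof}
The worlds above $w$, with the valuation $V_w$, form a Kripke model over
$K\cup\{\star\}$ in which $P^K$ is true. It suffices to find a world of this
model at which $\rho$ is true and its conclusion false. If the conclusion is
$\star$, then $w$ serves, by Lemma~\ref{lem:overflow}(i) with $\star$ treated as
an atom.

Otherwise the conclusion is some $c\in K$ that is false at $w$. Let $v\ge w$ be
$c$-critical. If $v=w$, then $\star$ agrees with $c$ at all worlds above $v$. If
$v>w$, it agrees there with $g$. Both $\rho[c]$ and $\rho[g]$ belong to $P^K$.
So $\rho$ is true at $v$.
\end{proof}

\subsection*{Extension by an arbitrary set of rules}

We now build second-level rules that realise the root of $W$. The set
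$\At\setminus K$ is countably infinite, so we may identify it with the set of
compound terms freely generated from $K$ by unary symbols
\[
h^0_\theta,\quad h^1_\theta,\quad s_\theta,\quad t_\theta
\qquad(\theta\text{ a formula over }K).
\]
Each atom outside $K$ is then $f(b)$ for a unique symbol $f$ and a unique atom
$b$, its \emph{parent}. Informally, $h^i_\theta(b)$ permits the hypothesis
$\theta$ to be used in deriving $b$. The atom $t_\theta(b)$ tests for $\theta$
in the course of deriving $b$, and $s_\theta(b)$ switches that test on. Put
\begin{align*}
H^i_\theta(b)&=\begin{cases}\emptyset&\text{if $\theta$ is true at $w_0$,}\\
\{h^i_\theta(b)\}&\text{otherwise,}\end{cases}\\
S_\theta(b)&=\begin{cases}\emptyset&\text{if $w_0$ is $\theta$-critical,}\\
\{s_\theta(b)\}&\text{otherwise,}\end{cases}
\end{align*}
and let $H_\theta$ be the union of the sets $H^i_\theta(b)$ over $i\in\{0,1\}$
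and $b\in\At$. Call $t_\theta(b)$ \emph{pending} in a set $T$ of atoms if
$S_\theta(b)\subseteq T$ and $t_\theta(b)\notin T$.

\begin{definition}[States]
A \emph{state} is a pair $(w,T)$, with $w\in W$ and $T\subseteq\At$, such that:
\begin{enumerate}
\item[(S0)] $T\cap K=V(w)$, and $T\subseteq K$ if $w=w_0$;
\item[(S1)] if $T$ contains $h^0_\theta(b)$, $h^1_\theta(b)$, or $t_\theta(b)$,
then $b\in T$ or $\theta$ is true at $w$;
\item[(S2)] if $t_\theta(b)$ is pending in $T$, then $w$ is $\theta$-critical.
\end{enumerate}
Let $\TT$ be the family of second components of states.
\end{definition}

The pair $(w_0,V(w_0))$ is a state. For (S2), note that
$S_\theta(b)\subseteq K$ only when $S_\theta(b)$ is empty.

\begin{lemma}[Schemas]
\label{lem:schemas}
The family $\TT$ respects every rule of $\cB_P$.
\end{lemma}

\begin{proof}
Let $(w,T)$ be a state. Define $\sigma\colon\At\to K\cup\{\star\}$ by recursion
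on terms. On $K$ it is the identity. If $a$ has parent $b$, then
\[
\sigma(a)=\begin{cases}
g&\text{if }a\in T,\\
\star&\text{if $a\notin T$, and either $b\in T$ or $a$ is pending in $T$,}\\
\sigma(b)&\text{otherwise.}
\end{cases}
\]
For $u\ge w$ put $T_u=\{a:\sigma(a)\in V_w(u)\}$.

We have $T_w=T$, by induction on terms. On $K$ this is (S0). In the first case
of the definition, $w\ne w_0$ by (S0), so $g\in V(w)$ and $a$ belongs to both
sets. In the second, $a$ belongs to neither. In the third, $a,b\notin T$, so
$b\notin T_w$ by the induction hypothesis, and hence $a\notin T_w$. It follows
that $T\subseteq T_u$ for all $u\ge w$.

Next, $(u,T_u)$ is a state for every $u>w$. Condition (S0) is clear. For (S1),
let $a\in T_u$ be one of $h^0_\theta(b)$, $h^1_\theta(b)$, $t_\theta(b)$. If
$a\in T$, apply (S1) for $(w,T)$. If $b\in T$, then $b\in T_u$. If $a$ is
pending in $T$, then $w$ is $\theta$-critical and $\theta$ is true at $u$. In
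the remaining case $\sigma(a)=\sigma(b)$, so $b\in T_u$.

For (S2), we show that nothing is pending in $T_u$. Suppose
$t_\theta(b)\notin T_u$. As $g,\star\in V_w(u)$, this atom falls under the third
case: it is not in $T$, it is not pending in $T$, and $b\notin T$. Hence
$S_\theta(b)=\{s_\theta(b)\}$ and $s_\theta(b)\notin T$. So $s_\theta(b)$ also
falls under the third case, and
$\sigma(s_\theta(b))=\sigma(b)=\sigma(t_\theta(b))$. Therefore
$s_\theta(b)\notin T_u$.

Finally, take a rule of $\cB_P$ whose conclusion is not in $T$. Since $\sigma$
fixes $K$, the image of the rule under $\sigma$ is a specialisation, and its
conclusion is not in $V_w(w)$. By Lemma~\ref{lem:local}, the rule has a premiss
$Q\Rightarrow a$ with $Q\subseteq T_u$ and $a\notin T_u$ for some $u\ge w$. Thus
$T$ rejects that premiss.
\end{proof}

The new rules use premisses of two kinds. We write $\mathsf{A}(\theta,b)$ for
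any premiss $Q\Rightarrow b$ in which $Q$ is a finite subset of
$H_\theta\setminus\{b\}$; it asks for $b$ on the assumption of $\theta$. We
write $\mathsf{T}(\theta,b)$ for the premiss
$S_\theta(b)\Rightarrow t_\theta(b)$, which tests for $\theta$. There are two
copies of each hypothesis atom so that one remains when $b$ is excluded.

\begin{lemma}[Assumptions and tests]
\label{lem:moves}
Let $(w,T)$ be a state and $b\notin T$.
\begin{enumerate}
\item[(i)] If $\theta$ is true at $w$, then $(w,T\cup Q)$ is a state for every
$Q\subseteq H_\theta$. Hence $T$ rejects every premiss $\mathsf{A}(\theta,b)$.
\item[(ii)] If $\theta$ is false at $w$, then $T$ rejects $\mathsf{T}(\theta,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $w=w_0$, then $Q$ is empty. Otherwise the added atoms meet (S1) because
$\theta$ is true at $w$, and the pending atoms are unchanged.

(ii) By (S1), $t_\theta(b)\notin T$. Choose a $\theta$-critical $v\ge w$. We
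first find a state $(v,T')$ with $T\subseteq T'$ and $t_\theta(b)\notin T'$. If
$v=w$, take $T'=T$. If $v>w$, let $T'$ consist of $T$, $V(v)$, and the atoms
pending in $T$. For each such pending atom $t_\chi(c)$, the world $w$ is
$\chi$-critical, so $\chi$ is true at $v$. This gives (S1), and (S2) holds
because nothing is pending in $T'$. Moreover $w$ is not $\theta$-critical, so
$t_\theta(b)$ is not pending in $T$, and is not in $T'$.

Now $(v,T'\cup S_\theta(b))$ is a state. Indeed, $S_\theta(b)$ is empty if
$v=w_0$, and the only atom that can become pending is $t_\theta(b)$. This state
witnesses the rejection.
\end{proof}

\begin{figure}[t]
\hrule\vspace{2mm}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
$\theta$ & $\Pi$ in a left rule & $\Pi$ in a right rule\\ \hline
$p$ & $p\Rightarrow b$ & $p$\\
$\bot$ & the empty list & (no rule)\\
$\alpha\land\beta$ & $\mathsf{A}(\alpha,b)$ \ or \ $\mathsf{A}(\beta,b)$
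 & $\mathsf{T}(\alpha,c),\ \mathsf{T}(\beta,c)$\\
$\alpha\lor\beta$ & $\mathsf{A}(\alpha,b),\ \mathsf{A}(\beta,b)$
 & $\mathsf{T}(\alpha,c)$ \ or \ $\mathsf{T}(\beta,c)$\\
$\alpha\to\beta$ & $\mathsf{T}(\alpha,b),\ \mathsf{A}(\beta,b)$
 & $Q\cup S_\beta(c)\Rightarrow t_\beta(c)$
\end{tabular}
\vspace{2mm}\hrule
\caption{Premisses of the rules of $\cN$. Here $c=t_\theta(b)$, the set $Q$ is
any finite subset of $H_\alpha$, and `or' separates distinct rules.}
\label{fig:N}
\end{figure}

Let $\cN$ consist of the \emph{left rules} and \emph{right rules}
\[
H^i_\theta(b),\ \Pi\ /\ b
\qquad\text{and}\qquad
S_\theta(b),\ \Pi\ /\ t_\theta(b),
\]
for all formulae $\theta$ over $K$, atoms $b$, and $i\in\{0,1\}$, with $\Pi$ as
in Figure~\ref{fig:N}. A set of atoms written among the premisses of a rule
stands for the list of its members. All these rules are second-level.

\begin{proposition}[Realisation]
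\label{prop:real}
If $\fB$ is closed, then the base $\cB_P\cup\cN$ supports every formula over $K$
that is true at $w_0$, and does not derive $g$.
\end{proposition}

\begin{proof}
We first check that $\TT$ respects $\cN$. Let $(w,T)$ be a state.

Consider a left rule for $\theta$ with conclusion $b\notin T$. If
$H^i_\theta(b)\not\subseteq T$, then $T$ rejects the first premiss. Otherwise
$\theta$ is true at $w$, either by (S1) or because it is true at $w_0$. So
$\theta\ne\bot$. If $\theta$ is an atom $p$, then $p\in T$, and $T$ rejects
$p\Rightarrow b$. In the other cases Lemma~\ref{lem:moves} supplies a rejected
premiss: at $w$, a true conjunction has both conjuncts true, a true disjunction
has a true disjunct, and a true implication has a false antecedent or a true
consequent.

Consider a right rule with conclusion $c=t_\theta(b)\notin T$. As before, we may
suppose $S_\theta(b)\subseteq T$, so that $w$ is $\theta$-critical. If $\theta$
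is an atom, it is not in $T$, and $T$ rejects it. For conjunction and
disjunction, apply Lemma~\ref{lem:moves}(ii) at $c$. If
$\theta=\alpha\to\beta$, then some $u\ge w$ makes $\alpha$ true and $\beta$
false, and $u=w$ by criticality. So $(w,T\cup Q)$ is a state, by
Lemma~\ref{lem:moves}(i). It omits $c$, which is not a member of $H_\alpha$. By
Lemma~\ref{lem:moves}(ii), $T\cup Q$ rejects $\mathsf{T}(\beta,c)$, and hence
$T$ rejects $Q\cup S_\beta(c)\Rightarrow t_\beta(c)$.

Since $g\notin V(w_0)\in\TT$, Lemmas~\ref{lem:reject} and~\ref{lem:schemas} now
show that $\cB_P\cup\cN$ does not derive $g$.

For the claim about support, we prove the following by simultaneous induction on
$\theta$, for all bases $\cC\supseteq\cN$ and all atoms $b$.
\begin{enumerate}
\item[(H)] If $\cC$ derives every member of $H_\theta$, with at most one
exception, then $\Vdash_{\cC}\theta$.
\item[(A)] If $\theta\Vdash_{\cC}b$, then some premiss $\mathsf{A}(\theta,b)$ is
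derivable in $\cC$.
\item[(T)] If $\Vdash_{\cC}\theta$, then $\mathsf{T}(\theta,b)$ is derivable in
$\cC$.
\end{enumerate}
For each $\theta$, (A) follows from (H). The system
$\cC\cup(H_\theta\setminus\{b\})$ is a base, because $\fB$ is closed. It
supports $\theta$, so it derives $b$, and the derivation uses only finitely many
of the added atoms.

Under the hypothesis of (H), for every atom $b$ one of $H^0_\theta(b)$ and
$H^1_\theta(b)$ consists of derivable atoms. So an extension of $\cC$ derives
$b$ whenever it derives the list $\Pi$ of a left rule for $\theta$ and $b$. For
(T), put $c=t_\theta(b)$ and $\cC'=\cC\cup S_\theta(b)$. This base supports
$\theta$, and we must show that it derives $c$. An extension of $\cC'$ derives
$c$ whenever it derives the list $\Pi$ of a right rule for $\theta$ and $b$.

\medskip
\noindent\textbf{Case $\theta=p$.} For (H), use the left rule with conclusion
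$p$. For (T), use the right rule.

\medskip
\noindent\textbf{Case $\theta=\bot$.} For (H), the left rules derive every atom.
For (T), a base that supports $\bot$ derives $c$.

\medskip
\noindent\textbf{Case $\theta=\alpha\land\beta$.} For (H), let
$\cD\supseteq\cC$ and $\alpha\Vdash_{\cD}b$. By (A) for $\alpha$ and a left
rule, $\vdash_{\cD}b$. So $\Vdash_{\cC}\alpha$ by Lemma~\ref{lem:easy}(ii), and
likewise $\Vdash_{\cC}\beta$. For (T), apply (T) for $\alpha$ and $\beta$ at the
atom $c$, and then the right rule.

\medskip
\noindent\textbf{Case $\theta=\alpha\lor\beta$.} For (H), let
$\cD\supseteq\cC$, with $\alpha\Vdash_{\cD}b$ and $\beta\Vdash_{\cD}b$. By (A)
for $\alpha$ and $\beta$ and a left rule, $\vdash_{\cD}b$, as the clause for
disjunction requires. For (T), the induction hypothesis and the right rules give
$\alpha\Vdash_{\cC'}c$ and $\beta\Vdash_{\cC'}c$. The same clause then gives
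$\vdash_{\cC'}c$.

\medskip
\noindent\textbf{Case $\theta=\alpha\to\beta$.} For (H), let $\cD\supseteq\cC$
support $\alpha$, and let $\cE\supseteq\cD$ with $\beta\Vdash_{\cE}b$. By (T)
for $\alpha$, (A) for $\beta$, and a left rule, $\vdash_{\cE}b$. So
$\Vdash_{\cD}\beta$ by Lemma~\ref{lem:easy}(ii). For (T), the base
$\cC'\cup H_\alpha$ supports $\alpha$, by (H) for $\alpha$, and so supports
$\beta$. By (T) for $\beta$, it derives $\mathsf{T}(\beta,c)$. The derivation
uses only a finite part $Q$ of $H_\alpha$, and the corresponding right rule
gives $\vdash_{\cC'}c$.

\medskip
This completes the induction. If $\theta$ is true at $w_0$, then $H_\theta$ is
empty, and (H) shows that $\cB_P\cup\cN$ supports $\theta$.
\end{proof}

\subsection*{Extension by finitely many schemas}

The system $\cN$ need not be available in a class that is only finitely closed.
In case (b) we use Sandqvist's simulation of natural deduction instead, with one
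change. A formula is named by a finite set of atoms, too large for the schemas
to assume in full before the model is exhausted.

\begin{proposition}[Finite realisation]
\label{prop:finreal}
Let $\fB$ be finitely closed, let $P$ and $W$ be finite, and let $\Xi$ be a
finite set of formulae over $K$ closed under subformulae. There is a finite set
$N$ of second-level schemas such that $\cB_P\cup\cB_N$ supports every member of
$\Xi$ that is true at $w_0$, and does not derive $g$.
\end{proposition}

\begin{proof}
Let $m$ bound the number of variables in a schema of $P$. For an atom $p\in\Xi$,
put $p^\flat=\{p\}$. For any other $\theta\in\Xi$, let $\theta^\flat$ be empty
if $\theta$ is true at $w_0$, and otherwise a set of $m|W|+1$ atoms outside $K$.
These sets are to be pairwise disjoint. For $\theta\in\Xi$, let $N$ contain the
following:
\[
\begin{array}{l@{\qquad}l}
\theta=\bot: & \theta^\flat\,/\,X\\[2pt]
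\theta=\alpha\land\beta: & \alpha^\flat,\beta^\flat\,/\,\theta^\flat\qquad
 \theta^\flat\,/\,\alpha^\flat\qquad\theta^\flat\,/\,\beta^\flat\\[2pt]
\theta=\alpha\to\beta: & (\alpha^\flat\Rightarrow\beta^\flat)\,/\,\theta^\flat\qquad
 \theta^\flat,\alpha^\flat\,/\,\beta^\flat\\[2pt]
\theta=\alpha\lor\beta: & \alpha^\flat\,/\,\theta^\flat\qquad
 \beta^\flat\,/\,\theta^\flat\qquad
 \theta^\flat,(\alpha^\flat\Rightarrow X),(\beta^\flat\Rightarrow X)\,/\,X.
\end{array}
\]
A set in the place of the conclusion stands for one rule for each of its
members, and $\alpha^\flat\Rightarrow\beta^\flat$ stands for the list of
premisses $\alpha^\flat\Rightarrow c$ with $c\in\beta^\flat$.

A base $\cC\supseteq\cB_N$ supports $\theta\in\Xi$ iff it derives every member
of $\theta^\flat$. This is proved by induction on $\theta$, the atomic case
being trivial. Let $\alpha$ and $\beta$ be immediate subformulae of $\theta$.
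Since $\cC\cup\alpha^\flat$ is a base, the induction hypothesis and cut on atoms
show that $\alpha\Vdash_{\cC}c$ iff $\alpha^\flat\vdash_{\cC}c$, and that
$\alpha\Vdash_{\cC}\beta$ iff $\alpha^\flat\vdash_{\cC}c$ for all
$c\in\beta^\flat$. The cases of $\land$ and $\to$ now follow from their rules.
For $\bot$ and $\lor$, the schema gives support from the derivability of
$\theta^\flat$. Conversely, the support clause, applied to each atom of
$\theta^\flat$, shows that atom to be derivable; for $\lor$ this uses the first
two rules.

Add to $N$, as axioms, the atoms of $\Xi$ that are true at $w_0$. Then
$\cB_P\cup\cB_N$ supports every member of $\Xi$ that is true at $w_0$.

It remains to show that $g$ is underivable. Let $d(w)$ be the number of worlds
strictly below $w$. Call $(w,T)$ a \emph{counted state} if it satisfies (S0)
and, for each non-atomic $\theta\in\Xi$,
\[
\theta^\flat\subseteq T\ \text{ if $\theta$ is true at $w$},\qquad
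|\theta^\flat\cap T|\le m\,d(w)\ \text{ if $\theta$ is false at $w$}.
\]
In a counted state, $\theta^\flat\subseteq T$ iff $\theta$ is true at $w$, for
every $\theta\in\Xi$. The pair $(w_0,V(w_0))$ is a counted state. If $(w,T)$ is
one, $u>w$, and $Z$ is a set of at most $m$ atoms outside $K$, put
\[
T^{u,Z}=T\cup V(u)\cup Z\cup\bigcup\{\theta^\flat:\theta\in\Xi\text{ is true at }u\}.
\]
Then $(u,T^{u,Z})$ is a counted state, because $d(u)>d(w)$. By
Lemma~\ref{lem:reject}, it suffices to show that the second components of
counted states respect $\cB_N$ and $\cB_P$. Let $(w,T)$ be a counted state that
omits the conclusion of a given rule.

For the introduction rule of $\theta=\alpha\to\beta$, the formula $\theta$ is
false at $w$. Choose $u\ge w$ with $\alpha$ true and $\beta$ false. Then $T$ (if
$u=w$) or $T^{u,\emptyset}$ (if $u>w$) includes $\alpha^\flat$ and omits a
member of $\beta^\flat$. For the elimination rule of $\theta=\alpha\lor\beta$,
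either $\theta^\flat\not\subseteq T$, or $T$ includes $\alpha^\flat$ or
$\beta^\flat$; in each case $T$ itself witnesses the rejection of a premiss. The
other rules of $\cB_N$ discharge nothing and correspond to inferences that
preserve truth at $w$, so $T$ omits one of their premisses.

For a rule of $\cB_P$, let $\sigma$ fix $K$, send $T\setminus K$ to $g$, and
send all other atoms to $\star$. By (S0) and (M2), $a\in T$ iff
$\sigma(a)\in V_w(w)$. Lemma~\ref{lem:local} gives a premiss $Q\Rightarrow a$ of
the rule and a world $u\ge w$ with $\sigma(Q)\subseteq V_w(u)$ and
$\sigma(a)\notin V_w(u)$. If $u=w$, then $Q\subseteq T$ and $a\notin T$. If
$u>w$, then $a\in K\setminus V(u)$ and $Q\cap K\subseteq V(u)$. The set
$Z=Q\setminus K$ consists of values of variables, so it has at most $m$ members.
Hence $T^{u,Z}$ witnesses the rejection of the premiss.
\end{proof}

\subsection*{Proof of the main theorem}

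\begin{proof}[Proof of Theorem~\ref{thm:main}]
That (2) implies (1) is Lemma~\ref{lem:easy}(iii).

Suppose (3). Each member of $P^K$ is a theorem of $\rhd$, either as a rule of
$\cB_P$ or by Lemma~\ref{lem:overflow}(ii). Hence $\Gamma,\varphi\to g\rhd g$,
and Lemma~\ref{lem:fresh} gives (2).

Suppose that (3) fails, and take $W$ from Lemma~\ref{lem:model}, finite in case
(b). In case (a), apply Proposition~\ref{prop:real}. In case (b), apply
Proposition~\ref{prop:finreal} to the subformulae of $\Gamma$ and
$\varphi\to g$. Either way we obtain a base that extends $\cB_P$, supports
$\Gamma$ and $\varphi\to g$, and does not derive $g$. It does not support
$\varphi$, so (1) fails.
\end{proof}

\begin{corollary}
\label{cor:agree}
Let $P$ be a finite second-level schematic program. The formulae supported by
$\cB_P$ are the same over each of the classes $\fA_n$ and $\fF_n$ with
$2\le n\le\omega$. They are exactly the formulae supported by $P$ in the
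semantics of~\cite{SiS}.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:gheorghiu}(i).
\end{proof}

The restriction on levels is needed only for the schemas that contain variables.

\begin{corollary}
\label{cor:ground}
Let $2\le n\le\omega$, and let $P$ be a set of schemas of level at most $n$ in
which every schema containing a variable is second-level. Then
\[
\Gamma\Vdash_{\cB_P}\varphi\qquad\text{iff}\qquad P,\enc{\Gamma}\vdash_O\enc{\varphi}
\]
holds over $\fA_n$ if infinitely many atoms occur in none of $P$, $\Gamma$,
$\varphi$, and over $\fF_n$ if $P$ and $\Gamma$ are finite.
\end{corollary}

\begin{proof}
We use the familiar agreement between rules and their clauses
(cf.~\cite{PSS}). For a base $\cC$ and a rule $R$ of level at most $n$:
\begin{enumerate}
\item[(i)] if $R\in\cC$, then $\cC\models R$;
\item[(ii)] if $\cC\models R$ and $\vdash_{\cC\cup\{R\}}a$, then $\vdash_{\cC}a$.
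\end{enumerate}
Both are proved by induction on the level of $R$. For (i), let
$\cD\supseteq\cC$ satisfy the premisses $\Sigma_i\Rightarrow a_i$ of $R$. The
base $\cD\cup\Sigma_i$ satisfies $\Sigma_i$ by the induction hypothesis, so it
derives $a_i$, and $R$ applies in $\cD$. For (ii), use a subsidiary induction on
the derivation, for all $\cC$. It gives $\vdash_{\cC\cup\Sigma_i}a_i$ for each
premiss of the last rule, which suffices if that rule is in $\cC$. If the rule
is $R$, then (ii) for the members of $\Sigma_i$ shows that every extension of
$\cC$ satisfying $\Sigma_i$ derives $a_i$. So $\cC$ satisfies the premisses of
$R$, and hence its conclusion.

Search now implies support, by (i) and Lemmas~\ref{lem:sound}
and~\ref{lem:easy}(i). Suppose that the search fails. Write $P=P'\cup D$, with
$P'$ second-level and $D$ free of variables, and let $g$ be an unused atom.
Reading $D$ as a set of formulae, Lemma~\ref{lem:fresh} gives
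$P',\enc{D},\enc{\Gamma},\enc{\varphi\to g}\nvdash_O g$. By
Theorem~\ref{thm:main}, some base $\cC\supseteq\cB_{P'}$ supports $D$, $\Gamma$,
and $\varphi\to g$ without deriving $g$. By (ii) and the finiteness of
derivations, the base $\cC\cup D$ does not derive $g$ either. It extends $\cB_P$
and supports $\Gamma$, but not $\varphi$.
\end{proof}

\begin{remark}[Precedents]
That atomic instances of a universal formula may yield all its instances is the
\emph{instantiation overflow} of Ferreira and Ferreira~\cite{FF}, studied in
general by Pistone~\cite{Pistone}. Lemma~\ref{lem:overflow} is a result of that
kind, and the substitution of a least solution for a variable goes back to
Ackermann~\cite{Ackermann}. The rules of $\cN$ imitate Gentzen's sequent rules,
and the separate treatment of positive and negative occurrences of a subformula
is familiar from clause-form translations~\cite{PG}. The rules of $N$, and the
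induction relating them to support, are Sandqvist's~\cite{Sandqvist2015}, with
sets in place of single names. What is added here is the means of making names
harmless in the presence of schemas: the indexing by parents in
Lemma~\ref{lem:schemas}, and the counting in Proposition~\ref{prop:finreal}.
\end{remark}

\section{The Length of Search and the Level of Rules}
\label{sec:bounds}

\subsection*{Termination}

A search may introduce new atoms indefinitely, and the schemas apply to each of
them. At level two, however, a new atom can stand in only a few relations to the
program. This allows the usual argument by loop-checking to be carried out up to
renaming.

\begin{theorem}[Bounded search]
\label{thm:bound}
Let $\fB$ be a finitely closed class containing the empty system; for example,
Sandqvist's class $\fA_2$. Let $P$ be a finite second-level schematic program
and $\varphi$ a formula. Let $\Xi$ consist of the subformulae of $\varphi$ and
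the atoms of $P$, and put $n=|\Xi|$. Then $\Vdash_{\cB_P}\varphi$ iff
$P\vdash_O\enc{\varphi}$ has a derivation with at most $9n^2$ applications of
\textsc{Backchain} on each branch. Deciding $\Vdash_{\cB_P}\varphi$, given such
$P$ and $\varphi$, is PSPACE-complete.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, the first claim requires only that we shorten a
successful search. Let $L$ be the set of atoms in $\Xi$. The \emph{rank} of a
derivable query is the least height of a derivation of it. By induction on rank,
every derivable query has a derivation in which each premiss has smaller rank
than its conclusion, and in which \textsc{Generic} introduces only atoms outside
$L$. The latter can be arranged by Proposition~\ref{prop:structural}(i). Fix a
branch of such a derivation of $P\vdash_O\enc{\varphi}$.

For a disjunction $\delta=\alpha\lor\beta$ in $\Xi$, put
$\kappa_\delta(X)=(\enc{\alpha}\supset X)\cap(\enc{\beta}\supset X)$. Consider a
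resolved clause $G\supset a$ of $P$, of an encoding of a member of $\Xi$, or of
some $\kappa_\delta(x)$. Its body $G$ is a conjunction of goals of the forms
\[
b,\qquad \textstyle\bigcap Q\supset b,\qquad \enc{\theta},\qquad \enc{\theta}\supset b,
\]
where $b$ is an atom, $Q$ a set of atoms, and $\theta\in\Xi$. It follows by
induction along the branch that each formula added by \textsc{Augment} is a
conjunction of atoms, an encoding of a member of $\Xi$, or a formula
$\kappa_\delta(x)$ in which $x$ has just been introduced by \textsc{Generic}. By
freshness, no atom receives two formulae of the last kind.

Splitting a conjunction of atoms into its conjuncts preserves resolved clauses,
and so preserves rank. We may therefore write the program at any node as
\[
P\cup\enc{\Delta}\cup\bigcup_{x\notin L}\tau(x)[x/X].
\]
Here $\Delta\subseteq\Xi$, and the \emph{type} $\tau(x)$ consists of at most one
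formula $\kappa_\delta(X)$, and possibly $X$. Since $\Xi$ contains at most $n-1$
disjunctions, there are at most $2n$ types. Let $\Theta$ be the set of types
that are included in the type of some atom at the node. Both $\Delta$ and
$\Theta$ increase along the branch, and $1\le|\Delta|+|\Theta|\le3n$. So the
pair $(\Delta,\Theta)$ takes at most $3n$ values on the branch.

The \emph{profile} of a node with atomic goal $a$ consists of $(\Delta,\Theta)$
together with $a$, if $a\in L$, or with $\tau(a)$, if not. At most $9n^2$
profiles occur on the branch. Suppose that two nodes have the same profile.
Define a map $\sigma$ that fixes $L$ and sends the later goal to the earlier
goal. Let it send every other atom $x\notin L$ to an atom whose type at the
earlier node includes the type of $x$ at the later node. Such an atom exists
because $\Theta$ is the same at both. Then $\sigma$ maps the later program into
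the earlier one. By Proposition~\ref{prop:structural}(i) and (ii), the rank of
the earlier query is at most that of the later, which is a contradiction. Hence
the branch has at most $9n^2$ atomic goals.

For the upper complexity bound, run the search on an alternating machine that
chooses resolved clauses existentially and conjuncts universally, and rejects
if more than $9n^2$ backchaining steps are attempted. The size of
$\enc{\varphi}$ is linear in that of $\varphi$. A resolved clause is no larger
than the clause it comes from, and is reached in polynomially many steps of
elaboration. Up to renaming, it uses only atoms of $L$, atoms already on the
branch, and polynomially many new ones. Between backchaining steps the goal
shrinks. So the machine runs in polynomial time, and alternating polynomial time
is PSPACE~\cite{CKS}. For $P=\emptyset$ the problem is intuitionistic
provability, by Theorem~\ref{thm:gheorghiu}(ii), and that is
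PSPACE-hard~\cite{Statman}.
\end{proof}

\subsection*{The other levels}

\begin{theorem}[Only level two]
\label{thm:level}
Let $0\le n\le\omega$, and let $\fB$ be $\fA_n$ or $\fF_n$. The equivalence
\[
\Vdash_{\cB_P}\varphi\qquad\text{iff}\qquad P\vdash_O\enc{\varphi}
\]
holds over $\fB$, for all formulae $\varphi$ and all finite sets $P$ of schemas
of level at most $n$, if and only if $n=2$.
\end{theorem}

\begin{proof}
For $n=2$, apply Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Case $n\le1$.} Take $P=\emptyset$ and
$\varphi=((p\to q)\to p)\to p$. The search fails by
Theorem~\ref{thm:gheorghiu}(ii). That $\varphi$ is supported is well known
(cf.~\cite{Sandqvist2009}). Indeed, let $\cC$ support $(p\to q)\to p$, and add
to it the axiom $q$ if $n=0$, or the rule $p\,/\,q$ if $n=1$. The resulting base
supports $p\to q$, and so derives $p$. A shortest derivation of $p$ does not use
the addition. Hence $\vdash_{\cC}p$.

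\medskip
\noindent\textbf{Case $n\ge3$.} Let $P$ consist of the third-level schema
\[
(\{p\,/\,X\}\Rightarrow r)\,/\,r,
\qquad\text{with clause}\qquad
\forall X\bigl(((p\supset X)\supset r)\supset r\bigr),
\]
and let $\varphi=(\lnot p\to r)\to r$. Suppose that $\cC\supseteq\cB_P$ supports
$\lnot p\to r$. The system $\cC\cup\{p\,/\,a:a\in\At\}$ is a base and supports
$\lnot p$, so it derives $r$. Only finitely many of the added rules are used,
and each can be discharged by an instance of the schema. Thus $\vdash_{\cC}r$,
and $\Vdash_{\cB_P}\varphi$.

To see that the search fails, choose distinct atoms $a_0,a_1,\dots$ other than
$p$ and $r$. Take the structure with points $w_j$ and $u_j$ for $j\in\omega$, in
which $w_j\le w_k$ and $w_j\le u_k$ exactly when $j\le k$, and the $u_j$ are
maximal. Assign no atoms to $w_j$, and all atoms except $a_j$ to $u_j$. For any
atom $a$, we have $w_k\models p\supset a$ for all large $k$. So no $w_j$
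satisfies $(p\supset a)\supset r$. Since every $u_j$ satisfies $r$, it follows
that $w_0$ satisfies $P$. On the other hand, every point lies below some $u_j$,
so no point satisfies $p\supset\forall X\,X$. Hence $w_0$ satisfies
$\enc{\lnot p\to r}$ but not $r$. By Lemma~\ref{lem:sound},
$P\nvdash_O\enc{\varphi}$.
\end{proof}

\begin{remark}
The proviso about unused atoms in Theorem~\ref{thm:main}(a) cannot simply be
dropped. If $P$ lists every atom as an axiom, then $\cB_P$ supports $\bot$, but
the goal $\forall X\,X$ fails against every finite part of $P$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

We close with three observations. The first concerns the quantifier over
extensions. Gheorghiu argues that it need not be read as ranging over a
completed totality, and adopts a class of finite bases accordingly. One might
suspect that the computational content he finds comes from that choice. For
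bases given by finitely many second-level schemas, it does not. By
Corollary~\ref{cor:agree}, the same formulae are supported whether the
extensions are finite programs, finite sets of schemas, or arbitrary sets of
rules. By Theorem~\ref{thm:bound}, a bounded search decides which they are. At
level three the choice does matter: the formula $(\lnot p\to r)\to r$ of
Theorem~\ref{thm:level} is supported when extensions are atomic systems, and is
not when they are programs.

The second concerns export, the principle that the rules of a base may be
replaced by hypotheses~\cite{PSH}. Sandqvist's schema for $p\lor q$ shows that
this cannot be done by reading each atomic instance as a
formula~\cite{Sandqvist2015,SiS}. For the bases of Theorem~\ref{thm:main},
condition (3) says exactly what that reading omits. One must add the strongest
instances $\rho[\lambda_\rho]$ of schemas whose conclusion is a variable, and
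one must let the schemas act on one further atom, which stands for the
conclusion sought. Example~\ref{ex:export} illustrates the role of each. It also
follows, by condition (2), that consequence in these bases is compact in both
the hypotheses and the schemas, under the proviso about unused atoms.

The third concerns what has not been shown. We have not characterised support at
bases that mention every atom without being schematic in the sense of
Theorem~\ref{thm:main}, nor at bases with variables in rules of level three or
more. Theorem~\ref{thm:level} shows that Gheorghiu's search does not do so in
general. Its counterexample is a form of double-negation shift, with $r$ in the
place of falsum, and it depends only on the finiteness of derivations. It is
natural to ask which higher-level schemas are free of this phenomenon, and
whether support is search for all of those.

\end{document}
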